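# Fixed Priors on Logistic Gates Recover Study-Level Patterns in Adaptive Partition Factor Analysis at Best at a Log-Log Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive partition factor analysis lets each unit of a multi-study sample switch specific factors on or off through logistic gates. Its identification theory leaves open whether the posterior finds the true configuration, meaning the numbers of factors and their activation pattern. We study this question in fixed dimension $p$, for $r\le p/2-1$ true factors with loadings in general position, when the specific factors are active in distinct sets of whole studies.

For no proper prior on real gate coefficients, independent of the loadings and of the sample size $n$, is the posterior probability of a wrong configuration $O_P\{(\log\log n)^{-1-\eta}\}$ with $\eta>0$. The originally proposed $N(0,1/n)$ gates produce order $n$ wrong activations. If a shared factor is present, no sequence of variances makes independent centred Gaussian gates consistent.

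We obtain converses when the true parameters are drawn from a density and the gates are independent with a common, fixed, symmetric law. Consistency then holds exactly when the tail of that law is slowly varying, and log-Cauchy gates attain the rate $1/\log\log n$. Under Student gates, the posterior probability of the truth has an explicit limit below one.

## 1 Introduction

When the same variables are measured in several studies, one wants to know which sources of variation are common and which belong to part of the sample. Multi-study factor analysis (De Vito et al., 2019, 2021) gives each study its own factors alongside shared ones, and Grabski et al. (2023) allow a factor to belong to any subset of the studies. The adaptive partition factor analysis (APAFA) of Bortolato and Canale (2024) makes this choice unit by unit. For unit $i$ in study $s(i)$, it assumes

$$
y_i\sim N_p(0,\Omega_i),\qquad \Omega_i=\Lambda\Lambda^\top+\Gamma\,\mathrm{diag}(\psi_i)\Gamma^\top+\Sigma,\qquad \psi_{ih}\sim \mathrm{Ber}\{\mathrm{logit}^{-1}(\beta_{s(i)h})\}. \tag{1}
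$$

We call the coefficients $\beta_{sh}$ *gates*.

Bortolato and Canale give conditions under which the matrix $\Psi=(\psi_{ih})$ is identified and information switching, the confusion of shared with specific factors, is excluded. Identification in related models is studied by Chandra et al. (2024), Moran and Krishnan (2026) and Wang et al. (2026). Such results do not say whether the APAFA posterior recovers $\Psi$.

The most basic case is a true pattern that is constant within studies. The labels then separate the activations perfectly, which is why Bortolato and Canale give the gates a Gaussian prior with variance of order $1/n$. In this paper we determine how far identification can be strengthened to posterior recovery in this case. Under Assumption 1 below, we prove the following.

1. No fixed prior on real gates, even a hierarchical one, gives posterior error $O_P\{(\log\log n)^{-1-\eta}\}$, provided the gates are independent of the loadings (Theorem 2).
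2. Independent centred Gaussian gates with variance $o(\log^2n)$ make at least $n^{1/2-o(1)}$ errors, and order $n$ errors at variance $1/n$. At variance of order $\log^2 n$ or more, a shared factor, if there is one, is labelled specific with nonvanishing posterior odds (Theorem 5).
3. For independent gates with a fixed symmetric law, and true parameters drawn from a density, slow variation of the tail is necessary and sufficient for consistency. The rate $1/\log\log n$ is attained (Corollary 1), and polynomial tails lead to an exact limit law (Theorem 4).

The mechanism is a gap between two scales. A gate makes a unit deviate from its study with probability about $e^{-|\beta|}$, so exact recovery needs $|\beta|$ to exceed $\log n$. The data can only force $|\beta|$ above $\rho\log n$, for an explicit $\rho<1$. The prior must cover the remaining distance alone.

The closest posterior results concern mixtures. Rousseau and Mengersen (2011) give conditions under which superfluous weights vanish. Miller and Harrison (2014) and Alamichel et al. (2024) prove inconsistency for the number of clusters, and Lemma 3(c) below borrows their device of moving one observation. Consistency can be restored in certain mixtures by a hyperprior (Ascolani et al., 2023) or by a prior depending on $n$ (Zeng et al., 2023). Here a comparison involving one observation is not enough. The slow-variation condition and the log-log rate come from all deviations of up to polynomially many units. The exponent $\rho$ is the sparse-mixture detection boundary of Cai et al. (2011). Averaging over the truth is in the spirit of Doob's theorem, as used by Miller (2023).

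Section 2 specifies the problem and gives three local results. Section 3 proves the lower bounds, and Section 4 their converses. Section 5 illustrates them for particular priors, and Section 6 discusses their scope.

## 2 Recovering the activation pattern

### 2.1 Model specification

In (1), $\Lambda$ is $p\times d$, $\Gamma$ is $p\times k$, and $\Sigma=\mathrm{diag}(\sigma_j^2)$ is positive definite. The dimension $p$ and the number of studies $S$ are fixed. Each study has at least $wn$ of the $n$ units, for a fixed $w>0$. *Block* $(s,h)$ consists of the entries $\psi_{ih}$ with $s(i)=s$.

The data $Y$ are generated with parameters $(\Lambda_0,\Gamma_0,\Sigma_0)$, with $d_0$ shared and $k_0$ specific factors. The true activations are $\psi^0_{ih}=a^0_{s(i)h}$ for a binary $S\times k_0$ matrix $a^0$. Put $r=d_0+k_0$ and $B_0=(\Lambda_0,\Gamma_0)$. The following is assumed throughout.

**Assumption 1.** We have $k_0\ge1$, and the columns of $a^0$ are distinct and nonconstant. Moreover, $p\ge2r+2$ and every $r\times r$ minor of $B_0$ is nonzero.

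Distinctness of the columns is the non-replicable sparsity condition of Bortolato and Canale (2024).

**Definition 1.** The *loss* $\ell$ of a configuration $(d,k,\Psi)$ is the smallest Hamming distance between $(1_{n\times d},\Psi)$ and $(1_{n\times d_0},\Psi^0)$, after appending zero columns to either matrix and permuting columns. Let

$$
\mathcal E=\{\ell=0,\ d=d_0,\ k=k_0\},\qquad \mathcal W=\{\ell=0,\ d=d_0-1,\ k=k_0+1\}.
$$

The event $\mathcal E$ is exact recovery. On $\mathcal W$, one shared factor has switched to the specific part. The loss itself forgives both switching and empty columns.

### 2.2 Prior specification

The pair $(d,k)$ has a fixed prior $\pi$, with full support and all moments finite. The columns of $\Lambda$ and $\Gamma$ are independent $N(0,\zeta_hI_p)$ vectors with independent inverse gamma scales $\zeta_h$. The hyperparameters are common within each matrix, and the resulting column densities are $f_\Lambda$ and $f_\Gamma$. The $\sigma_j^2$ are independent inverse gamma variables.

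This covers the APAFA prior with its cumulative shrinkage scales (Legramanti et al., 2020) read as inclusion indicators, because their means decrease geometrically.

Given $(d,k)$, the gates are independent of the loadings and variances. We speak of *independent gates* when they are also i.i.d. from a symmetric law $G_n$ that has no atom at zero and does not depend on $(d,k)$. In that case put $T_n(t)=\mathrm{pr}(|\beta_{sh}|>t)$.

We write $\mathrm{pr}$ for the joint law of parameters and data under the Bayesian model, $\Pi(\cdot\mid Y)$ for the posterior, and $L=\log n$. "With high probability" (w.h.p.) means with probability tending to one under the true sampling law. Positive constants $c,C$ do not depend on $n$, and $n$ is taken large.

### 2.3 Identification properties

Suppose $\ell<wn/2$. Then exactly $r$ columns of $(1_{n\times d},\Psi)$ are matched to nonzero true columns. Collect their loadings in a matrix $B$, ordered as in $B_0$, and call the remaining columns *spare*. For $\theta=(B,\Sigma)$ define

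$$
A_s=\mathrm{diag}(1_{d_0},a^0_{s1},\dots,a^0_{sk_0}),\qquad \Omega_s(\theta)=BA_sB^\top+\Sigma,\qquad D(\theta)=\max_s\|\Omega_s(\theta)-\Omega^0_s\|,
$$

where $\Omega_s^0=\Omega_s(\theta_0)$ and $\theta_0=(B_0,\Sigma_0)$. Let $\Theta_0$ be the compact orbit of $\theta_0$ under orthogonal transformations of the shared columns and sign changes of the specific ones.

The first lemma makes identification quantitative. Its first step is the argument of Anderson and Rubin (1956).

**Lemma 1.** There is $t_0>0$ such that $D(\theta)\le t_0$ implies $\mathrm{dist}(\theta,\Theta_0)\le CD(\theta)$.

*Proof.* Put $t=D(\theta)$, $A=\sum_sA_s$ and $M=BAB^\top$. The off-diagonal entries of $M$ are within $O(t)$ of their true values. Given $j$, take disjoint sets $I,J$ of $r$ indices, neither containing $j$. Then $M_{IJ}$ is close to a fixed invertible matrix. Since $M$ has rank at most $r$, we have $M_{jj}=M_{jJ}M_{IJ}^{-1}M_{Ij}$. It follows that $\Sigma=\Sigma_0+O(t)$ and $BA_sB^\top=B_0A_sB_0^\top+O(t)$ for every $s$.

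Let $X=BA^{1/2}$, $X_0=B_0A^{1/2}$ and $Z=X_0^+X$, where $X_0^+$ is the pseudoinverse. Then $ZZ^\top=I+O(t)$ and $XZ^\top=X_0+O(t)$. The polar decomposition of $Z$ gives $X=X_0P+O(t)$ with $P$ orthogonal. Hence

$$
PA_sA^{-1}=A_sA^{-1}P+O(t)\qquad\text{for all } s.
$$

As $s$ varies, the $h$th diagonal entry of $A_sA^{-1}$ gives the uniform distribution on the studies where factor $h$ is active. For two different factors these distributions differ, unless both factors are shared. Thus $P$ is within $O(t)$ of a matrix $\mathrm{diag}(P_1,\pm1,\dots,\pm1)$ with $P_1$ orthogonal of order $d_0$. This matrix commutes with $A$, which proves the claim. ∎

We use three elementary properties of the data, which hold w.h.p. First, $\max_i|y_i|^2\le CL$. Second, each sample second-moment matrix $\hat\Omega_s$ is within $(L/n)^{1/2}$ of $\Omega_s^0$. Third, every study has at least $cn$ units with $|y_i|\le1$.

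**Lemma 2.** Fix $0\le\alpha<1/2$. W.h.p., simultaneously for all configurations with $\ell\le n^\alpha$,

$$
\Pi\{D(\theta)>Ln^{-1/2}\mid Y,d,k,\Psi\}\le e^{-cL^2}.
$$

*Proof.* This conditional law does not involve the gate prior. Condition also on the spare loadings. Write the likelihood as $Q_1Q_2$, where $Q_2$ comes from the at most $n^\alpha$ units that have a mismatch.

The second-moment matrices $\tilde\Omega_s$ of the other units are within $2(L/n)^{1/2}$ of $\Omega^0_s$. After normalization, $-\log Q_1$ is the sum over those units of the Kullback–Leibler divergences $\mathrm{KL}\{N(0,\tilde\Omega_s)\,\|\,N(0,\Omega_s(\theta))\}$. Therefore

$$
Q_1\le e^{-cn\min(1,D^2)}\ \text{ if } D>Ln^{-1/2},\qquad Q_1\ge n^{-C}\ \text{ if }\mathrm{dist}(\theta,\Theta_0)\le1/n .
$$

For a mismatched unit, $\Omega_i=K_i(\theta)+N_i$. Here $K_i(\theta)\succeq\Sigma$ is polynomial in $\theta$, and $N_i\succeq0$ comes from the spare columns. Near $\Theta_0$ the norm of $\Omega_i^{-1}$ is bounded whatever $N_i$ is. So the gradient of $\log Q_2$ is at most $Cn^\alpha L$ there.

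Let $\theta^*$ maximize $Q_2$ on $\Theta_0$, with value $Q^*$. Integrating over the ball of radius $1/n$ at $\theta^*$ bounds the posterior denominator below by $n^{-C}Q^*$.

Decrease $t_0$ if necessary. For $Ln^{-1/2}<D\le t_0$, Lemma 1 gives

$$
Q_1Q_2\le Q^*\exp(-cnD^2+Cn^\alpha LD)\le Q^*e^{-cL^2/2}.
$$

For $D>t_0$, use $\Omega_i(\theta)\succeq c\min(1,\sigma_{\min}^2)\,\Omega_i(\theta^*)$. Comparing determinants yields

$$
Q_2\le Q^*e^{Cn^\alpha L}\max(1,\sigma_{\min}^{-pn^\alpha}).
$$

The last factor has prior mean at most $e^{Cn^\alpha L}$. This region therefore contributes at most $Q^*e^{Cn^\alpha L-cn}$ to the numerator, which completes the proof. ∎

We next describe the gate values that the likelihood cannot distinguish. With $\gamma_h^0$ the $h$th column of $\Gamma_0$, put

$$
\kappa_{sh}=\gamma_h^{0\top}(\Omega_s^0)^{-1}\gamma_h^0,\qquad
\rho_{sh}=\begin{cases}1/2,&a^0_{sh}=1,\\[2pt] \max\{1/2,\ \kappa_{sh}/(1+\kappa_{sh})\},&a^0_{sh}=0.\end{cases} \tag{2}
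$$

For the next lemma take $(d,k)=(d_0,k_0)$ and $B=(\Lambda,\Gamma)$. Define signed gates $b_{sh}=(2a^0_{sh}-1)\beta_{sh}$. A *mismatch* $\psi_{ih}\ne\psi_{ih}^0$ in block $(s,h)$ then has probability $\epsilon_{sh}=(1+e^{b_{sh}})^{-1}$.

Let $q_\theta(Y)$ be the likelihood at $\Psi^0$. For a nonempty set $H$ of specific factors, let $R_{iH}$ be the ratio by which the density of $y_i$ changes when its activations in $H$ are reversed. Write $R_{ih}$ when $H=\{h\}$.

**Lemma 3.** Fix $\delta\in(0,1)$. W.h.p., the following hold uniformly over $D(\theta)\le n^{-1/2+\delta/4}$.

(a) With sums taken over study $s$,

$$
\Big|\sum_i(R_{ih}-1)\Big|\le n^{\rho_{sh}+\delta/2},\qquad \sum_iR_{ih}^2\le n^{2\rho_{sh}+\delta},\qquad \sum_iR_{iH}\le Cn .
$$

(b) If $b_{sh}>(\rho_{sh}+\delta)L$ for all $s,h$, the likelihood with $\Psi$ summed out is $\{1+O(n^{-\delta/2})\}q_\theta(Y)$. The expected number of mismatches given $(Y,\theta,\beta)$ is then at most $Cn\max_{s,h}\epsilon_{sh}$.

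(c) Suppose $b_{sh}\le xL$. Given $(Y,\theta,\beta)$ and the other blocks, the number $J$ of mismatches in block $(s,h)$ satisfies

$$
P(J=j)\le C(j+1)\,n^{x-1}P(J=j+1),\qquad 0\le j\le n^{1/2}.
$$

*Proof.* (a) At $\theta_0$, the ratios $R_{iH}$ are i.i.d. within a study and have mean one. If $a^0_{sh}=1$, then $R_{ih}$ is bounded. Otherwise

$$
R_{ih}=(1+\kappa_{sh})^{-1/2}\exp\Big\{\frac{\kappa_{sh}z_i^2}{2(1+\kappa_{sh})}\Big\},\qquad z_i\sim N(0,1).
$$

Choose $u$ with $\rho_{sh}<1/u<\min(1,\rho_{sh}+\delta/4)$. Then $1<u<2$ and $ER_{ih}^u<\infty$. By the Marcinkiewicz–Zygmund law, a centred sum of at most $n$ i.i.d. variables with such a moment is $o_P(n^{1/u})$. Also $\sum R_{ih}^2\le(\sum R_{ih}^u)^{2/u}=O_P(n^{2/u})$. The third bound is the law of large numbers.

The ratios are constant on $\Theta_0$. By Lemma 1 and $|y_i|^2\le CL$, passing from $\theta_0$ to $\theta$ multiplies each of them by $1+O(Ln^{-1/2+\delta/4})$. This proves (a).

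(b) The likelihood divided by $q_\theta$ is $\prod_i(1+X_i)$, where

$$
X_i=\sum_H\omega_{s(i)H}(R_{iH}-1),\qquad \omega_{sH}=\prod_{h\in H}\epsilon_{sh}\prod_{h\notin H}(1-\epsilon_{sh}).
$$

We have $\omega_{s\{h\}}\le n^{-\rho_{sh}-\delta}$, and $\omega_{sH}\le n^{-1-2\delta}$ when $|H|\ge2$. By (a), $|\sum X_i|\le Cn^{-\delta/2}$ and $\sum X_i^2\le Cn^{-\delta}$. Taking logarithms gives the first claim. Unit $i$ has mismatch set $H$ with conditional probability $\omega_{s(i)H}R_{iH}/(1+X_i)$, and summing gives the second.

(c) The mismatches in the block are conditionally independent, with odds $o_i$. For the $cn$ units with $|y_i|\le1$, we have $o_i\ge cn^{-x}$. The probability $P(J=j)$ is proportional to the elementary symmetric polynomial $E_j$ of the odds, and

$$
(j+1)E_{j+1}=\sum_{|I|=j}\Big(\prod_{i\in I}o_i\Big)\sum_{i\notin I}o_i\ \ge\ cn^{1-x}E_j. \qquad ∎
$$

## 3 Lower bounds

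Both results in this section hold at every truth satisfying Assumption 1. We read $0/0$ as $0$.

**Theorem 1.** Consider independent gates with any sequence of laws $G_n$. Let $1/2<x_1<x_2<1$ and $0\le\alpha<1-x_2$. There is $c>0$ such that, w.h.p.,

$$
\Pi(\ell\le n^\alpha\mid Y)\le \frac{T_n(x_2L)}{T_n(x_1L)}+n^{-c}.
$$

*Proof.* Fix $(s,h)$ with $a^0_{sh}=1$. Given a configuration with $\ell\le n^\alpha$, take its column matched to true column $h$, and call the study-$s$ part of that column the *free block*. The *cell* of the configuration consists of all configurations that agree with it outside the free block and have $J<wn/3$ zeros inside it. The majority value in each block is constant over a cell. Every member therefore determines the free block, and distinct cells are disjoint.

By Lemma 2, it suffices to bound the posterior probability of $J\le n^\alpha$ given a cell, the spare loadings, and $\theta$ with $D(\theta)\le Ln^{-1/2}$.

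Let $R_i$ be the density ratio for switching off entry $i$ of the free block. Comparing determinants gives $R_i\le(1+|\gamma|^2/\sigma^2_{\min})^{1/2}\le C$, where $\gamma$ is the loading of that column. Moreover, $R_i=R_{ih}$ for all but at most $n^\alpha$ units.

Let $b$ be the gate of the free block and $\epsilon=(1+e^b)^{-1}$. Up to a common factor, the posterior weight of an event $\{J\in\mathcal J\}$ is

$$
\int g(b)\,P_b(J\in\mathcal J)\,G_n(db),\qquad g(b)=\prod_i\{1+\epsilon(R_i-1)\},
$$

where under $P_b$ the zeros occur independently with odds $e^{-b}R_i$. Let $W_0$ and $W$ be the weights of $J\le n^\alpha$ and $J<wn/3$.

Put $\delta=x_1-1/2$. For $b>x_1L$, Lemma 3(a) gives $g(b)=1+O(n^{-\delta/2})$, and the $P_b$-mean of $J$ is at most $Cn^{1/2}$. Hence

$$
W\ge\{1-O(n^{-\delta/2})\}\,T_n(x_1L)/2 .
$$

For $b\le x_2L$, the proof of Lemma 3(c) applies, using only the units that have no other mismatch. It gives

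$$
P_b(J\le n^\alpha)\le Cn^{x_2+\alpha-1}P_b(J\le n^\alpha+1).
$$

Splitting the integral for $W_0$ at $x_2L$, we obtain

$$
W_0\le\{1+O(n^{-\delta/2})\}\,T_n(x_2L)/2+Cn^{x_2+\alpha-1}W .
$$

Division by $W$ completes the proof. ∎

One might try to escape this bound by learning the scale of the gates through a hyperprior. The next result covers every fixed hierarchy.

**Theorem 2.** Suppose that, given $(d_0,k_0)$, the gates have an arbitrary proper prior on $\mathbb R^{S\times k_0}$ that does not depend on $n$. There are deterministic $e_n\ge0$ such that

$$
1-\Pi(\mathcal E\mid Y)\ge e_n\ \text{ w.h.p.},\qquad \sum_{n\ge2}\frac{e_n}{n\log n}=\infty .
$$

In particular, $1-\Pi(\mathcal E\mid Y)$ is not $O_P\{(\log\log n)^{-1-\eta}\}$ for any $\eta>0$. If the gates have a finite absolute moment of some positive order, $\Pi(\mathcal E\mid Y)$ does not tend to one in probability.

*Proof.* Averaging the gate prior over column permutations leaves $\Pi(\mathcal E\mid Y)$ unchanged, so assume it is invariant. Conditioning on $(d_0,k_0)$ can only increase $\Pi(\mathcal E\mid Y)$, so we work within that model. Then $\Pi(\mathcal E\mid Y)=k_0!\,\Pi(\Psi=\Psi^0\mid Y)$.

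Let $b_*=\min_{s,h}b_{sh}$ and $U(t)=\mathrm{pr}(b_*>t)$. Choose $\delta>0$ with $\max\rho_{sh}<1-3\delta$, and put $x_1=1-2\delta$ and $x_2=1-\delta$. Let $\mathcal N=\{D(\theta)\le Ln^{-1/2}\}$.

By Lemma 2, and Lemma 3(c) with $j=0$,

$$
\Pi(\Psi=\Psi^0\mid Y)\le\Pi(\mathcal N,\ b_*>x_2L\mid Y)+Cn^{-\delta}.
$$

By Lemma 3(b), the first term on the right is at most

$$
\{1+O(n^{-\delta/2})\}\,\frac{U(x_2L)}{U(x_1L)}\ \Pi(\mathcal N,\ b_*>x_1L\mid Y).
$$

The last probability is at most $1/k_0!$. Indeed, the columns of $a^0$ are distinct, so the column permutations of $\{b_*>0\}$ are disjoint. The first assertion therefore holds with

$$
e_n=\{1-U(x_2L)/U(x_1L)-n^{-\delta/3}\}_+ .
$$

If $U$ eventually vanishes, then $e_n\to1$ and all claims follow. Otherwise let $V(u)=U(x_1e^u)$ and $\tau=\tfrac12\log(x_2/x_1)$. Since $V$ decreases to zero, for each $u$ the product over $j\ge0$ of the ratios $V(u+j\tau+\tau)/V(u+j\tau)$ is zero. The sum of one minus these ratios is thus infinite. Integrating over an interval of length $\tau$ gives

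$$
\int_0^\infty\{1-V(u+\tau)/V(u)\}\,du=\infty .
$$

The interval from $\log\log n$ to $\log\log(n+1)$ has length at most $1/(n\log n)$. For large $n$, the integrand on it is at most $1-U(x_2L)/U(x_1L)$. This proves that the series diverges.

A rate $O_P\{(\log\log n)^{-1-\eta}\}$ would force $e_n=O\{(\log\log n)^{-1-\eta}\}$, making the series converge.

Finally, consistency forces $e_n\to0$, and hence $V(u+\tau)/V(u)\to1$. By monotonicity, $U$ is then *slowly varying*: it is positive and $U(\lambda t)/U(t)\to1$ for every $\lambda>0$. This implies $U(t)=t^{-o(1)}$, which excludes finite moments of positive order. ∎

For a given pattern $a^0$, the sequence $e_n$ depends on the true parameters only through $\delta$. The rate is therefore also unattainable when those parameters are random, as they are in the next section.

## 4 Upper bounds and exact limits

**Definition 2.** The truth is *generic* if $d_0,k_0,a^0$ are fixed and $\theta_0$ is drawn once from an arbitrary Lebesgue density. Probability statements then refer jointly to $\theta_0$ and $Y$.

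The prior density of $\theta$ given $(d_0,k_0)$ is positive. By absolute continuity, it suffices to prove the statements below when $\theta_0$ is drawn from that prior. The true law of $Y$ is then $\mathrm{pr}(\cdot\mid\mathcal E)$, whose density is at most the Bayesian marginal density divided by $\mathrm{pr}(\mathcal E)$. For independent gates and any event $F$, possibly involving $Y$, it follows that

$$
E\,\Pi(F\mid Y)\le\frac{\mathrm{pr}(F)}{\mathrm{pr}(\mathcal E)}\le\frac{C\,\mathrm{pr}(F)}{T_n(2L)^{Sk_0}} . \tag{3}
$$

The second inequality holds because signed gates above $2L$ produce $\Psi^0$ with probability at least $1-k_0/n$.

For any parameter value, put

$$
a_{sh}=1(\beta_{sh}>0),\qquad \bar\Omega_s=\Lambda\Lambda^\top+\Gamma\,\mathrm{diag}(a_{s\cdot})\Gamma^\top+\Sigma .
$$

Define $\bar\kappa_{sh}$ and $\bar\rho_{sh}$ by (2), using $(a,\Gamma,\bar\Omega)$ in place of the truth. Call $a$ *correct* if $(1_{S\times d},a)$ equals $(1_{S\times d_0},a^0)$ up to zero columns and column order.

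**Lemma 4.** Assume a generic truth and independent gates with $T_n(2L)=n^{-o(1)}$. Fix $\delta\in(0,1/6)$. There is $c>0$ such that, w.h.p., the posterior gives probability at least $1-n^{-c}$ to the event

$$
a\text{ is correct},\qquad \max_s\|\bar\Omega_s-\Omega_s^0\|\le n^{-1/2+\delta/4},\qquad |\beta_{sh}|>(\bar\rho_{sh}-\delta)L\ \text{ for all }s,h .
$$

*Proof.* Call a property *typical* if it fails with $\mathrm{pr}$-probability $O(n^{-c})$ for some $c>0$. By (3) and Markov's inequality, its failure has polynomially small posterior probability w.h.p. We combine typical properties with properties that the observed data have w.h.p.

*Step 1: moments.* Put $\eta=\delta/100$. Typically $d+k\le n^\eta$, all entries of $\Lambda,\Gamma,\Sigma$ are at most $n^\eta$ in absolute value, and $|\gamma_{1h}|\ge n^{-\eta}$ for all $h$. This follows by a union bound, because the priors have polynomial tails and the loadings have bounded densities. The entries of every $\Omega_i$ are then at most $2n^{3\eta}$ in absolute value.

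Write $\epsilon_{sh}=(1+e^{|\beta_{sh}|})^{-1}\le1/2$. With $\Psi$ summed out, the first coordinate in study $s$ has fourth cumulant

$$
3\sum_h\epsilon_{sh}(1-\epsilon_{sh})\gamma_{1h}^4 .
$$

By Chebyshev's inequality, its sample version $\hat\mu_4-3\hat\mu_2^2$ typically has error at most $Cn^{7\eta-1/2}$. Likewise, $\hat\Omega_s$ is typically within $Cn^{4\eta-1/2}$ of the model covariance.

Under the truth, both the sample cumulant and $\hat\Omega_s-\Omega_s^0$ are $O_P(n^{-1/2})$. Consequently $\epsilon_{sh}\le Cn^{11\eta-1/2}$, which gives $|\beta_{sh}|>(1/2-\delta)L$. The model covariance differs from $\bar\Omega_s$ by at most $\sum_h\epsilon_{sh}|\gamma_h|^2\le Cn^{14\eta-1/2}$. This proves the covariance bound.

*Step 2: ranks.* For a nonempty set $\mathcal S$ of studies, let $r_{\mathcal S}$ count the columns of $(1_{S\times d},a)$ that do not vanish on $\mathcal S$. Let $M_{\mathcal S}$ be the submatrix of $\sum_{s\in\mathcal S}\bar\Omega_s$ with rows $1,\dots,r+1$ and columns $r+2,\dots,2r+2$. Under the prior, given $d$, $a$ and the scales, it is a sum of $r_{\mathcal S}$ terms $c_hu_hv_h^\top$. Here $c_h\ge\zeta_h$, and the vectors $u_h,v_h$ are independent standard Gaussian.

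Put $q=\min(r_{\mathcal S},r+1)$. If $q\ge1$, the leading $q\times q$ submatrix has the form

$$
Z_1\,\mathrm{diag}(c_1,\dots,c_q)\,(Z_2+N),
$$

where $Z_1,Z_2$ are standard Gaussian matrices and $N$ is independent of $Z_2$.

A shifted standard Gaussian matrix has least singular value below $t$ with probability at most $q^{3/2}t$. Indeed, some row must then lie within $q^{1/2}t$ of the span of the others. So each of the three factors typically has least singular value at least $n^{-1/12}$. Typically, therefore, $M_{\mathcal S}$ has rank $q$ and all its nonzero singular values are at least $n^{-1/4}$.

By Assumption 1, the true submatrix has rank equal to the true count $r^0_{\mathcal S}\le r$. It does not depend on $n$, and by Step 1 it is within $o(n^{-1/4})$ of $M_{\mathcal S}$. Weyl's inequality forces $r_{\mathcal S}=r_{\mathcal S}^0$.

Now $r_{\{1,\dots,S\}}-r_{\mathcal S}$ counts the nonzero columns supported outside $\mathcal S$. By inclusion–exclusion, these counts determine the number of columns with each nonempty support. Hence $a$ is correct.

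*Step 3: extremes.* It remains to treat blocks with $a_{sh}=0$ and $\bar\rho=\bar\kappa/(1+\bar\kappa)>1/2$, where we drop the subscripts. By Step 1 we may assume $\sum_h\epsilon_{sh}\le1/2$.

Suppose $|\beta_{sh}|\le(\bar\rho-\delta)L$. A unit of study $s$ then differs from $a_{s\cdot}$ in position $h$ alone with probability at least $n^{\delta-\bar\rho}/4$. For such a unit,

$$
z=\bar\kappa^{-1/2}\gamma_h^\top\bar\Omega_s^{-1}y_i\sim N(0,1+\bar\kappa),\qquad z^2\le y_i^\top\bar\Omega_s^{-1}y_i .
$$

Each unit of the study thus satisfies $y_i^\top\bar\Omega_s^{-1}y_i>(2+\delta)L$ with probability at least

$$
cL^{-1/2}\,n^{\delta-\bar\rho-(1+\delta/2)(1-\bar\rho)}\ \ge\ cL^{-1/2}n^{-1+\delta/2}.
$$

Typically, therefore, the existence of such a gate entails that some unit exceeds this level. Under the truth, however, $\max_iy_i^\top(\Omega^0_{s(i)})^{-1}y_i\le(2+\delta/2)L$ w.h.p. Together with the covariance bound, this excludes such gates. ∎

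**Theorem 3.** Assume a generic truth and independent gates such that

$$
T_n(2L)=n^{-o(1)},\qquad \Delta_n=1-T_n(2L)/T_n(L/3)\to0 .
$$

Then, for some $c>0$,

$$
\Pi(\ell>0\mid Y)=O_P(\Delta_n+n^{-c}),\qquad 1-\Pi(\mathcal E\mid Y)=O_P\{\Delta_n+T_n(2L)^S+n^{-c}\}.
$$

*Proof.* By Lemma 4 we may restrict to the event $F_0$ that $a$ is correct and all $|\beta_{sh}|>L/3$. On $F_0$ we have $k\ge k_0$, and $k=k_0$ implies $d=d_0$. Also, $\ell>0$ requires some entry with $\psi_{ih}\ne a_{s(i)h}$.

The prior probability that a given block has $|\beta_{sh}|>L/3$ and contains such an entry is at most

$$
T_n(L/3)-T_n(2L)+T_n(2L)/n\le T_n(L/3)(\Delta_n+1/n).
$$

Independence of the blocks gives

$$
\mathrm{pr}(F_0,\ \ell>0)\le S\,E(k)\,T_n(L/3)^{Sk_0}(\Delta_n+1/n),\qquad \mathrm{pr}(F_0,\ k>k_0)\le T_n(L/3)^{S(k_0+1)}. \tag{4}
$$

Both claims follow from (3). ∎

For polynomial tails, the limiting behaviour of the number of errors can be computed exactly.

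**Theorem 4.** Assume a generic truth and independent gates with a fixed law whose tail satisfies $T(\lambda t)/T(t)\to\lambda^{-\nu}$ as $t\to\infty$, for all $\lambda>0$ and some $\nu>0$. For $0\le\alpha<1$, in probability,

$$
\Pi(\ell<n^\alpha\mid Y)\to\prod_{s=1}^S\prod_{h=1}^{k_0}\min\Big(1,\frac{\rho_{sh}}{1-\alpha}\Big)^{\nu},\qquad \Pi(\mathcal E\mid Y)\to\prod_{s=1}^S\prod_{h=1}^{k_0}\rho_{sh}^{\nu}<1 .
$$

*Proof.* Lemma 4 applies because $T(2L)=L^{-\nu+o(1)}$. The ratio $T(L/3)/T(2L)$ is bounded and $T(L/3)\to0$. By (3) and the second bound in (4), the posterior concentrates on $(d_0,k_0)$. So the second limit is the case $\alpha=0$ of the first.

Fix a small $\delta>0$. Let $F_\delta$ be the part of $F_0\cap\{k=k_0\}$ on which some $|\beta_{sh}|/L$ lies within $3\delta$ of $\bar\rho_{sh}$. Under the prior, the magnitudes of the gates are independent of the $\bar\rho_{sh}$. By monotonicity, $T(xL)/T(L)\to x^{-\nu}$ uniformly on $[1/3,2]$. Hence

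$$
\mathrm{pr}(F_\delta)\le\{C\delta+o(1)\}T(L)^{Sk_0},
$$

with $C$ independent of $\delta$. By (3), $E\,\Pi(F_\delta\mid Y)\le C\delta+o(1)$.

On the event of Lemma 4 with $k=k_0$, order the columns so that $a=a^0$. Lemma 1 gives $\bar\rho_{sh}=\rho_{sh}+o(1)$. Consequently the set

$$
\mathcal R=\{(d,k)=(d_0,k_0),\ D(\theta)\le n^{-1/2+\delta/4},\ b_{sh}>(\rho_{sh}+\delta)L\ \text{ for all }s,h\},
$$

together with its column permutations, has expected posterior probability at least $1-C\delta-o(1)$. By symmetry, we may condition on $\mathcal R$.

This is a product set in $(\theta,b)$. By Lemma 3(b), the conditional posterior of $b$ equals its truncated prior up to a factor $1+o(1)$. The variables $b_{sh}/L$ thus converge to independent Pareto variables, with survival functions $\min\{1,(\rho_{sh}+\delta)/x\}^\nu$.

On $\mathcal R$ the expected number of mismatches is at most $Cn^{1/2}$. With conditional probability tending to one, that number is below $wn/2$ and so equals $\ell$. Write $b_*=\min b_{sh}$.

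If $b_*>(1-\alpha+\delta)L$, Lemma 3(b) and Markov's inequality show that $\ell\ge n^\alpha$ has conditional probability $O(n^{-\delta})$.

If $b_*\le(1-\alpha-\delta)L$, which on $\mathcal R$ requires $\alpha<1/2$, Lemma 3(c) shows that $\ell<n^\alpha$ has conditional probability $o(1)$.

The remaining values of $b_*$ have limiting probability $O(\delta)$. Letting $n\to\infty$ and then $\delta\to0$ proves the theorem. ∎

## 5 Illustrations

### 5.1 Gaussian gates

**Theorem 5.** Let the gates be independent $N(0,v_n)$. At every truth satisfying Assumption 1, with limits in probability:

(a) If $v_n=O(1/n)$, then $\Pi(\ell\le cn\mid Y)\to0$ for some $c>0$.

(b) If $v_n=o(L^2)$, then $\Pi(\ell\le n^\alpha\mid Y)\to0$ for every $\alpha<1/2$.

(c) If $\liminf v_n/L^2>0$ and $d_0\ge1$, then $\Pi(\mathcal W\mid Y)\ge c\,\Pi(\mathcal E\mid Y)$ w.h.p.

Hence, when $d_0\ge1$, no sequence $v_n$ gives $\Pi(\mathcal E\mid Y)\to1$. For a generic truth, the weaker conclusion $\Pi(\ell=0\mid Y)\to1$ holds if and only if $v_n/L^2\to\infty$.

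*Proof.* (a) Let $P_*=\mathrm{pr}(\Psi=\Psi^0\mid k=k_0)$. Jensen's inequality gives $P_*\ge2^{-nk_0}$. Since $v_n=O(1/n)$, there is a constant $K$ with $Sk_0T_n(K)\le P_*/2$.

To bound the marginal density $m(Y)$ from below, restrict to $(d_0,k_0)$, to $\|\theta-\theta_0\|\le1/n$, and to gates bounded by $K$. Allow mismatches only in one block $(s,h)$. Summing over them multiplies the contribution of $\Psi^0$ by at least $\prod_i(1+e^{-K}R_{ih})\ge e^{cn}$, because of the units with $|y_i|\le1$. On the ball, $q_\theta/q_{\theta_0}\ge n^{-C}$, and the ball has prior mass at least $n^{-C}$. Thus, w.h.p.,

$$
m(Y)\ge P_*e^{c_1n}q_{\theta_0}(Y)\qquad\text{for some } c_1>0 .
$$

If $\ell\le c_2n$ with $c_2<w$, some ordered $k_0$-tuple of columns of $\Psi$ is within distance $c_2n$ of $\Psi^0$. When its gates are bounded by $K$, each mismatch multiplies its prior probability by at most $e^K$. For small $c_2$, therefore,

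$$
\mathrm{pr}(\ell\le c_2n)\le E(k^{k_0})\,P_*\Big\{\frac12+\sum_{j\le c_2n}\binom{nk_0}{j}e^{Kj}\Big\}\le P_*e^{c_1n/2}.
$$

The true expectation of $\Pi(\ell\le c_2n\mid Y)\,m(Y)/q_{\theta_0}(Y)$ equals $\mathrm{pr}(\ell\le c_2n)$. Markov's inequality proves (a).

(b) Mills' ratio is decreasing, so

$$
T_n(x_2L)/T_n(x_1L)\le\exp\{-(x_2^2-x_1^2)L^2/(2v_n)\}. \tag{5}
$$

Now apply Theorem 1.

(c) Moving a column of $\Lambda$ into $\Gamma$, with all its activations equal to one, preserves the likelihood. With $\lambda$ the last column of $\Lambda$, this gives

$$
\frac{\Pi(\mathcal W\mid Y)}{\Pi(\mathcal E\mid Y)}=(k_0+1)\,\frac{\pi(d_0-1,k_0+1)}{\pi(d_0,k_0)}\ \mathrm{pr}(\Psi=1_n\mid k=1)\ E\Big\{\frac{f_\Gamma(\lambda)}{f_\Lambda(\lambda)}\,\Big|\,Y,\mathcal E\Big\}.
$$

The prior probability in this formula is at least $(1-1/n)\{T_n(2L)/2\}^S\ge c$. By Lemmas 1 and 2, the expectation is bounded below w.h.p. This proves (c).

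Every sequence $v_n$ has a subsequence covered by (b) or (c), so exact recovery fails when $d_0\ge1$.

For the last assertion, $v_n/L^2\to\infty$ implies $T_n(2L)\to1$, and Theorem 3 applies. Otherwise, (5) and Theorem 1 keep $\Pi(\ell=0\mid Y)$ away from one along a subsequence. ∎

Part (a) covers the gate prior of Bortolato and Canale (2024). Part (c) does not contradict their identification theorem, which assumes that no column of $\Psi$ equals $1_n$. It shows that a diffuse Gaussian prior lets the posterior leave the region where that assumption holds.

### 5.2 Heavy-tailed gates

Cauchy priors are a standard response to separation in logistic regression (Gelman et al., 2008), but here their tails are too light. Take three studies with one specific factor each, and a generic truth. By Theorem 4, the posterior probability of exact recovery under Cauchy gates tends to $1/512$ when all $\kappa_{sh}\le1$. The limit stays below $1/8$ however strong the factors are.

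What is needed are logarithmically decaying tails, of the kind used for robustness to outliers by Desgagné (2015), or more generally slowly varying ones.

**Corollary 1.** Assume a generic truth and independent gates with a fixed law on $\mathbb R$. Then $\Pi(\mathcal E\mid Y)\to1$ in probability if and only if $T$ is slowly varying. If $\log|\beta_{sh}|$ is standard Cauchy, then

$$
1-\Pi(\mathcal E\mid Y)=O_P(1/\log\log n).
$$

*Proof.* Slow variation gives $\Delta_n\to0$ and $T(2L)=L^{-o(1)}$. Since also $T(2L)\to0$, Theorem 3 proves sufficiency.

Conversely, consistency and Theorem 1 force $T(x_2\log n)/T(x_1\log n)\to1$. This implies slow variation, as in the proof of Theorem 2.

For log-Cauchy gates, $T(t)$ is proportional to $\arctan(1/\log t)$ when $t>1$. Hence $\Delta_n$ and $T(2L)$ are both $O(1/\log\log n)$, and Theorem 3 gives the rate. ∎

By Theorem 2, the exponent one in this rate cannot be increased by any fixed prior on real gates that is independent of the loadings and variances.

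## 6 Discussion

The slow rate comes from the prior, and the results identify two ways around it for a generic truth. The first is to take Gaussian variances much larger than $\log^2n$, then delete empty columns and relabel full columns as shared. Theorem 5 shows that this recovers the pattern.

The second is to give fixed positive mass to activation probabilities exactly equal to zero and one. The proofs of Lemma 4 and Theorem 3 allow $|\beta_{sh}|=\infty$. A fixed symmetric mixture of these atoms with a Gaussian therefore gives $\Pi(\ell>0\mid Y)=O_P(n^{-c})$, while still assigning prior mass to subgroups within studies.

The results concern the joint posterior of the activation pattern. They do not imply that every point estimate obtained by thresholding posterior means fails. The lower bounds hold at each truth satisfying Assumption 1, whereas the upper bounds and exact limits average over a density of truths. Growing dimension, probit responses, continuous covariates and true subgroups within studies are not covered.
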